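# Static Output-Feedback Control of the Viscous Liquid-Tank System and its Sharp Decay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a tank whose liquid obeys the nonlinear 1-D viscous Saint-Venant equations, without wall friction or surface tension. Observer-based controllers with one to three states are known to stabilize it from measurements of the tank position and the two wall levels. We show that no controller state is needed, and we determine the cost in decay rate. A linear combination of the measurements, saturated at a sufficiently small level, makes the equilibrium globally asymptotically stable, with an exponential rate independent of the initial state. The closed loop is globally well-posed for positive Lipschitz initial levels and $H^1_0$ initial velocities. Given a bound on the initial liquid energy below the spilling threshold, one such law prevents spilling for all initial positions and velocities of the tank. For every viscosity $\mu$, the supremum of the decay rates of $C^1$ static output feedback laws is exactly $\min(\pi^2\mu/(2L^2),\,gh^*/\mu)$, where $L$ is the tank length and $h^*$ the depth at rest, and the saturated laws approach it. For small viscosity, one controller state multiplies the supremum of the local rates by exactly four, and further states of a time-invariant $C^1$ controller add nothing. Finally, every exponentially stabilizing $C^1$ static law overshoots the target in all sufficiently short transfers from rest.

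**Keywords:** Saint-Venant model, static output feedback, bounded control, negative imaginary systems, performance limits.

## 1. Introduction

An output feedback design for a Partial Differential Equation (PDE) usually starts from a state feedback law and adds dynamics that estimate what is not measured. Such a design does not reveal how much of the added dynamics is necessary. This paper answers that question for a moving tank of viscous liquid.

For the inviscid tank, the linearization is not controllable [5], while the nonlinear system is locally controllable [3]. Prieur and de Halleux [16] proposed feedback from the tank trajectory and the wall levels, and supported its convergence by simulations. For the nonlinear viscous model, Karafyllis and Krstic [7] obtained spill-free exponential stabilization by state feedback. Wall friction is treated in [9], the linearized model in [11], and a survey is given in [8]. The nonlinear results of [7,8,9] assume that solutions exist.

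The closest work is that of Karafyllis, Vokos and Krstic [10]. They measure the tank position and the wall levels and construct four controllers, with three, two, two and one states. Each contains an observer of the tank velocity. Their theorems restrict the gains and apply on a sublevel set of a functional that includes the position error. They list as open problems the well-posedness of the closed loop and "smash-free" transfer, in which overshoot must be controlled.

We prove that the order of the controller can be lowered to zero. A static law with the same measurements and a small saturation level gives global stabilization and a well-posed closed loop. With a suitable saturation level, it is spill-free from every plant state covered by [10]. We then find the exact supremum of the decay rates of all $C^1$ static laws: it is the rate at which small sloshing dies out in a tank held still. For small viscosity, the one-state controller of [10], with gains outside the range studied there, is locally four times faster. We also show that exponentially stabilizing $C^1$ static laws cannot avoid overshoot. We know of no earlier result on static output feedback for this system.

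The design principle comes from the theory of counterclockwise, or negative imaginary, systems [1,14,15], and the closed-loop Lyapunov functional is of Lur'e type. We borrow the energy functionals of [7], one of which is the Bresch–Desjardins entropy [2], and a momentum identity of [10]. Positivity of the level is obtained by bounding an effective velocity, an idea used by Haspot [6]. The new ingredients are a counterclockwise inequality for the nonlinear liquid (Lemma 2) and a frequency-domain inequality that gives the sharp rate for all gains at once (Lemma 6).

Section 2 formulates the problem and Section 3 explains the design. The theorems are stated in Section 4 and applied to the transfer of a glass of water in Section 5. Section 6 contains the proofs, and Section 7 lists what remains open.

**Notation.**

* Function spaces and spatial integrals are over $(0,1)$, and $\|\cdot\|_p$ is the $L^p$ norm. $H^1_*$ is the subspace of $H^1$ of functions with zero mean.
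* $c$ and $C$ are positive constants that may change from line to line. We write $A\simeq B$ when $cB\le A\le CB$.

## 2. Description of the Problem

We use units in which $L=g=h^*=1$, so that $\mu>0$ is the kinematic viscosity divided by $L\sqrt{gh^*}$. Let $\xi$ be the position error of the tank, $w$ its velocity and $-f$ its acceleration. Let $h>0$ be the liquid level and $v$ the liquid velocity relative to the tank. The model of [7,10] is

$$\dot\xi=w,\qquad \dot w=-f, \tag{2.1}$$

$$h_t+(hv)_x=0,\qquad (hv)_t+\Big(hv^2+\tfrac12h^2\Big)_x=\mu(hv_x)_x+hf, \tag{2.2}$$

$$v(t,0)=v(t,1)=0,\qquad \int h\,dx=1. \tag{2.3}$$

The walls have height $H_{\max}>1$. A motion is *spill-free* if

$$\max(h(t,0),h(t,1))<H_{\max}\quad\text{for all }t. \tag{2.4}$$

A *controller* is a system

$$\dot\zeta=F_1(\zeta,\xi,h(t,0),h(t,1)),\qquad f=F_2(\zeta,\xi,h(t,0),h(t,1)), \tag{2.5}$$

where $\zeta$ is finite-dimensional and $F_1,F_2$ are $C^1$ maps that vanish at $(0,0,1,1)$. A *static law* is a controller without $\zeta$:

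$$f=F(\xi,h(t,0),h(t,1)),\qquad F\in C^1(\mathbb R^3),\quad F(0,1,1)=0. \tag{2.6}$$

We define solutions in the mass coordinate $y=\int_0^xh\,dx'\in[0,1]$. Let $\rho(t,y)=h(t,x)$, $u(t,y)=v(t,x)$ and $\theta=1/\rho-1$. Then (2.2), (2.3) become

$$\theta_t=u_y,\qquad u_t=\mu(\rho^2u_y)_y-\rho\rho_y+f,\qquad u(t,0)=u(t,1)=0,\qquad\int\theta\,dy=0. \tag{2.7}$$

Put $Z=(\xi,w,\theta,u)$ and

$$Y_0=\mathbb R^2\times H^1_*\times L^2,\quad Y_1=\mathbb R^2\times H^1_*\times H^1_0,\quad Y_2=\mathbb R^2\times H^1_*\times (H^2\cap H^1_0).$$

A *solution* on $[0,T)$, for a continuous input $f$, satisfies (2.1), (2.7) and $\theta>-1$, and belongs to $H^1(0,T';Y_0)\cap L^2(0,T';Y_2)$ for every $T'<T$. It is then continuous with values in $Y_1$. Estimates are always meant on the interval of existence.

We measure the state by

$$V=\frac12\int hv^2dx+\frac12\int h^{-1}(hv+\mu h_x)^2dx+\int(h-1)^2dx,\qquad N=V+\xi^2+w^2. \tag{2.8}$$

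The *liquid energy* $V$ is the sum $E+W$ of [7,10]. Since $V\ge\frac{\mu^2}{4}\int\rho_y^2dy$ and $\rho$ takes the value $1$, we have

$$\|h-1\|_\infty\le\|\rho_y\|_2\le 2\sqrt V/\mu. \tag{2.9}$$

Hence, near the equilibrium, $N$ is equivalent to $\|Z\|_{Y_0}^2$ and to the square of the norm used in [10]. For a dynamic controller we append $\zeta$ to $Z$ and add $|\zeta|^2$ to $N$.

**Definition.** A controller *has the rate* $\varphi>0$ if there are $M,\delta>0$ such that every closed-loop solution with $N(0)\le\delta$ satisfies

$$N(t)\le Me^{-2\varphi t}N(0). \tag{2.10}$$

## 3. Construction of the Static Output Feedback Law

### *3.1. The Controller with One State*

Write $\Delta=h(t,1)-h(t,0)$. The smallest controller of [10] is

$$\dot\zeta=-\gamma\zeta-\gamma^2\xi-f,\qquad f=K\xi+b(\zeta+\gamma\xi)-\kappa\Delta. \tag{3.1}$$

In the notation of [10], $\lambda=0$, $\kappa=\sigma\mu$, $b=\sigma q$ and $K=\sigma qk$. The quantity $\zeta+\gamma\xi$ estimates $w$, and the error $\tilde w=\zeta+\gamma\xi-w$ obeys $\dot{\tilde w}=-\gamma\tilde w$.

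### *3.2. Letting the Liquid Replace the Observer*

Under a small constant input, the surface settles to a straight line with $\Delta=f$. Under a varying input, viscosity makes $\Delta$ lag behind $f$. A lag in a negative feedback path produces a phase lead, which is what the double integrator (2.1) needs. We therefore delete the observer from (3.1) and saturate what is left:

$$f=a\tanh(e/a),\qquad e=K\xi-\kappa\Delta. \tag{3.2}$$

To express the lag for the nonlinear system, define

$$D=\int h_x^2\,dx+\int hv_x^2\,dx,\qquad S=\frac D2+\varepsilon_0\int v\,(h_x-\Delta)\,dx, \tag{3.3}$$

with a small constant $\varepsilon_0>0$. We will show that $\dot S\le f\dot\Delta$ whenever $D$ is small. At such times, for any $K,\kappa>0$, the functional

$$H=\kappa S+\frac K2w^2+a^2\ln\cosh(e/a) \tag{3.4}$$

does not increase. A small saturation level $a$ drives every solution into the region where $D$ is small, and it also prevents spilling.

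## 4. Main Results

Define

$$\varphi_1=\min\Big(\frac{\pi^2\mu}{2},\frac1\mu\Big),\qquad \varphi_2=\min\Big(2\pi^2\mu,\frac1\mu\Big). \tag{4.1}$$

The *spilling threshold* $R^*$ is the infimum of $V$ over the liquid states with $\max(h(0),h(1))\ge H_{\max}$.

**Theorem 1 (Global Stabilization by Static Output Feedback):** *For every $\mu>0$ there is $a_0>0$ such that the law (3.2) has the following properties for all $a\in(0,a_0]$ and all $K,\kappa>0$.*

**(i)** *Let $(\xi(0),w(0))\in\mathbb R^2$, let $h(0,\cdot)$ be Lipschitz and positive on $[0,1]$ with unit mass, and let $v(0,\cdot)\in H^1_0$. Then the closed loop has a unique solution on $[0,+\infty)$.*

**(ii)** *There is $\varphi>0$, depending only on $\mu,K,\kappa$, such that for every $r>0$ there is $M>0$ for which (2.10) holds for all solutions with $N(0)\le r$. Any prescribed $\varphi\in(0,\varphi_1)$ is obtained by taking $\kappa=K^{3/4}$ with $K$ sufficiently large.*

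**(iii)** *Let $r\in(0,R^*)$ and suppose also that*

$$a<\frac{\mu}{2\sqrt r}\min\Big(\frac14,\frac{r}{1+2\mu^2}\Big). \tag{4.2}$$

*Then every solution with $V(0)\le r$ satisfies $V(t)\le r$ and is spill-free, whatever $\xi(0)$ and $w(0)$ are.*

**Theorem 2 (Limits of Static Output Feedback):** *Let $\mu>0$. For a static law (2.6), put $K=\partial_1F(0,1,1)$ and $\kappa=\frac12(\partial_2F-\partial_3F)(0,1,1)$.*

**(i)** *The law has some positive rate if and only if $K>0$ and $\kappa>0$.*

**(ii)** *The law has no rate greater than $\varphi_1$.*

**(iii)** *If the law has a positive rate, there are $T,\delta>0$ such that the solution starting from $\xi=\xi_0$, $w=0$, $h\equiv1$, $v\equiv0$ satisfies $\xi_0\,\xi(T)<0$ whenever $0<|\xi_0|\le\delta$.*

**Theorem 3 (The Value of One Controller State):** *No controller (2.5) has a rate greater than $\varphi_2$. For all $K,b,\kappa,\gamma>0$ there is $\mu_0>0$ such that, for $\mu\in(0,\mu_0)$, we have $\varphi_2=4\varphi_1$ and the controller (3.1) has every rate in $(0,4\varphi_1)$.*

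**Remarks: (a)** By Theorems 1 and 2, the supremum of the rates of static laws is exactly $\varphi_1$. It stays the same if we also require global stability, spill-free motion on $\{V\le r\}$ with $r<R^*$, and any given bound on the acceleration. The constant $M$ in Theorem 1(ii) must depend on $r$, because the input is bounded.

**(b)** As in the proof of Lemma 1 of [7],

$$V\ge\frac{\mu^2}4\int h^{-1}h_x^2\,dx+\int(h-1)^2dx\ge\mu\int h^{-1/2}|h-1||h_x|\,dx.$$

Thus $R^*\ge\mu\int_1^{H_{\max}}(s-1)s^{-1/2}ds>0$. The constant $R$ of [10] is the minimum of this lower bound and $4\mu/3$, and all states considered there satisfy $V<R$. Theorem 1(iii) therefore covers them. For $r>R^*$, the set $\{V\le r\}$ contains states that already violate (2.4).

**(c)** A classical solution in the sense of [10] is a solution in our sense on $[t_0,+\infty)$ for each $t_0>0$, and $V$ and $N$ are continuous at $t=0$. Letting $t_0\to0$ extends Theorem 1(ii), (iii) to classical solutions.

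**(d)** By Theorem 2(i), the law $f=K\xi+2\kappa(h(t,0)-1)$ with $K,\kappa>0$ is locally exponentially stabilizing. So the position and one wall level suffice locally, and a $C^1$ static law cannot do with less.

## 5. Can a Robot Without Memory Move a Glass of Water?

The algorithm of [10] selects its gains from the distance to be travelled and initializes an observer. Theorem 1 removes both operations, for any $H_{\max}>1$.

**Step 1:** Fix an energy bound $r\in(0,R^*)$ and a rate $\varphi\in(0,\varphi_1)$.

**Step 2:** Take $a\in(0,a_0]$ satisfying (4.2).

**Step 3:** Take $K$ large and $\kappa=K^{3/4}$, and apply (3.2).

This single law brings the glass asymptotically to rest at the target, without spilling, from any position and velocity, provided that $V(0)\le r$.

The answer changes if the target is against a wall. By Theorem 2(iii), every exponentially stabilizing $C^1$ static law drives the glass into the wall in every sufficiently short transfer from rest.

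One controller state avoids this for transfers from exact rest. Use (3.1) with $\kappa=0$, $K=k^2$, $b=2k$ and $\zeta(0)=-\gamma\xi_0$, where $k,\gamma>0$. Then $\tilde w\equiv0$ and $\xi(t)=\xi_0(1+kt)e^{-kt}$, which never changes sign. Moreover, $|f|\le k^2|\xi_0|$. The proof of Theorem 1(iii) uses only the bound on $|f|$, so the motion is spill-free when $a=k^2|\xi_0|$ satisfies (4.2).

## 6. Proofs

### *6.1. Estimates for the Liquid*

In this subsection $f$ is any continuous input, and constants depend only on $\mu$. Put

$$p=\int hv\,dx,\qquad z=p+\mu\Delta,\qquad P=\int hh_x\,dx,$$

$$\ell=\rho\rho_y=h_x,\qquad \tau=(\rho^2u_y)_y,\qquad U=u+\mu\rho_y.$$

Equations (2.7) give

$$\rho_t=-\rho^2u_y,\quad \rho_{yt}=-\tau,\quad u_t=\mu\tau-\ell+f,\quad U_t=f-\ell,\quad \dot\Delta=-\int\tau\,dy. \tag{6.1}$$

In mass coordinates, $p=\int u\,dy$, $z=\int U\,dy$, and

$$V=\frac12\int(u^2+U^2)dy+\int(\rho-1)dy,\qquad D=\int(\rho\rho_y^2+\rho^2u_y^2)dy.$$

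Differentiating with (6.1) recovers identities of [7,10]:

$$\dot V=-\mu D+f(p+z),\qquad \dot z=f-P. \tag{6.2}$$

The Cauchy–Schwarz inequality gives

$$|p+z|\le2\sqrt V,\qquad|\Delta|\le\sqrt D,\qquad\|h-1\|_\infty\le\sqrt D. \tag{6.3}$$

If $D\le1/4$, then $1/2\le h\le3/2$. We then apply Wirtinger's inequality to the first term in $V\le\frac32\int u^2dy+\mu^2\int\rho_y^2dy+\int(h-1)^2dx$ and obtain

$$D\le1/4\quad\Longrightarrow\quad V\le(1+2\mu^2)D. \tag{6.4}$$

**Lemma 1:** *Every solution satisfies*

$$V(t)+\int_0^tD\,dt'\le C\Big(V(0)+\int_0^tf^2dt'\Big).$$

**Proof:** Let $X=\int(x-\frac12)h\,dx=\int(x-\frac12)(h-1)dx$. Then $\dot X=p$ and $|X|\le\min(\frac12,\|h-1\|_2)$. In particular, $|zX|\le\frac12(z^2+X^2)\le V$. By (6.3), $|P|\le\sqrt D+D$ and $|X|\le\sqrt D$, so $|PX|\le2D$. Therefore

$$\frac d{dt}(zX)=z^2-\mu z\Delta+(f-P)X\ge\frac{z^2}2-(3+\mu^2)D-f^2.$$

Take $\epsilon=\mu/(12+4\mu^2)<1/2$. From (6.2) and Young's inequality,

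$$\frac d{dt}(V-\epsilon zX)\le-\frac{3\mu}4D-\frac\epsilon2z^2+\epsilon f^2+|f|\big(2|z|+\mu\sqrt D\big)\le-\frac\mu2D+Cf^2.$$

Since $V/2\le V-\epsilon zX\le3V/2$, integration gives the claim. ◁

Define $Q=Q_1+Q_2$, where

$$Q_1=\int(h_x-\Delta)^2dx=\int\rho^{-1}(\ell-\Delta)^2dy,\qquad Q_2=\int\tau^2dy.$$

**Lemma 2:** *There are $\varepsilon_0>0$ and $\delta_0\in(0,1/4]$ such that $D/4\le S\le D$ whenever $D\le\delta_0$, and such that at almost every time with $D\le\delta_0$,*

$$\dot S\le-cQ+f\dot\Delta, \tag{6.5}$$

$$|\dot\Delta|+|p|+|P-\Delta|\le C\sqrt Q,\qquad D\le\Delta^2+CQ. \tag{6.6}$$

**Proof:** Assume $D\le1/4$, so that $1/2\le\rho\le3/2$. Since $\int u_y\,dy=0$, the function $\rho^2u_y$ vanishes somewhere. Hence

$$\|u\|_\infty\le\|u_y\|_\infty\le4\sqrt{Q_2}. \tag{6.7}$$

We also have $P-\Delta=\int(h-1)(h_x-\Delta)dx$ and $\int h_x^2dx=\Delta^2+Q_1$. Together with (6.1) and (6.7), these identities give (6.6).

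Next,

$$\frac12\frac d{dt}\int\rho\rho_y^2dy=-\frac12\int\ell^2u_y\,dy-\int\ell\tau\,dy,$$

$$\frac12\frac d{dt}\int\rho^2u_y^2dy=-\int\rho^3u_y^3\,dy-\int\tau u_t\,dy.$$

The second identity is justified by mollifying $u$ in time. We add the two, use (6.1), and use $\int u_y\,dy=0$ to insert the constant $\Delta^2$:

$$\frac{\dot D}2=-\mu Q_2+f\dot\Delta-\frac12\int(\ell-\Delta)(\ell+\Delta)u_y\,dy-\int\rho^3u_y^3\,dy.$$

By (6.7), both integrals are at most $C\sqrt D\,Q$ in absolute value.

Now let $B=\int v(h_x-\Delta)dx=\int u(\rho_y-\Delta/\rho)dy$. Then $|B|\le CD$, and

$$\dot B=\int(\mu\tau-\ell+f)\frac{\ell-\Delta}\rho\,dy-\int u\Big(\tau+\frac{\dot\Delta}\rho+\Delta u_y\Big)dy.$$

We have $\int\rho^{-1}(\ell-\Delta)dy=0$, so the input drops out. Also $\int uu_y\,dy=0$. Thus

$$\dot B=-Q_1+\mu\int\tau\frac{\ell-\Delta}\rho\,dy-\int u\tau\,dy-\dot\Delta\int\frac u\rho\,dy\le-\frac{Q_1}2+CQ_2.$$

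Choose $\varepsilon_0$ so small that $\varepsilon_0|B|\le D/4$ and $C\varepsilon_0\le\mu/2$. Then

$$\dot S\le-\tfrac12\min(\mu,\varepsilon_0)Q+C\sqrt D\,Q+f\dot\Delta,$$

and (6.5) follows for small $\delta_0$. ◁

**Lemma 3:** *There is $a_0>0$ with the following property. For every $r>0$ there is $T_1>0$ such that $|f|\le a_0$ and $V(0)\le r$ imply $D(t)\le\delta_0$ for $t\ge T_1$.*

**Proof:** By (6.2)–(6.6), there are $c_1>0$ and $C_1\ge1$ such that, while $D\le\delta_0$,

$$D/4\le S+V\le C_1D,\qquad \frac d{dt}(S+V)\le-c_1(S+V)+C_1f^2.$$

Let $\delta_1=\delta_0/(8C_1)$ and require $C_1a_0^2/c_1\le\delta_0/8$. Suppose $D(t_1)\le\delta_1$. After $t_1$, as long as $D\le\delta_0$, we have $S+V\le\delta_0/8$ and hence $D\le\delta_0/2$. By continuity, $D\le\delta_0/2$ at all later times.

By Lemma 1, the mean of $D$ over $[0,T_1]$ is at most $C(r/T_1+a_0^2)$. Decrease $a_0$ so that $Ca_0^2\le\delta_1/2$, and take $T_1=2Cr/\delta_1$. Then such a time $t_1\le T_1$ exists. ◁

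### *6.2. The Linearized Closed Loop*

We use two known results for Hilbert spaces $Y_2\subset Y_0$, densely embedded, with trace space $Y_1=(Y_0,Y_2)_{1/2,2}$.

* ([13], Theorem 2.1 and Remark 2.3.) Let $\mathcal B$ and $\mathcal F$ be locally Lipschitz maps from an open subset of $Y_1$ into $\mathcal L(Y_2,Y_0)$ and $Y_0$, respectively. Suppose that each $\mathcal B(Z)$ has maximal $L^2$-regularity on bounded intervals. Then $\dot Z=\mathcal B(Z)Z+\mathcal F(Z)$ has a unique local solution in $H^1(0,T;Y_0)\cap L^2(0,T;Y_2)$ for each initial value in that subset.
* ([4].) The generator of an exponentially stable analytic semigroup on a Hilbert space has maximal $L^2$-regularity on $(0,+\infty)$.

Fix a controller (2.5). We take $\mathcal B(Z)\tilde Z=(0,0,\tilde u_y,\mu(\rho^2\tilde u_y)_y)$ on the open set $\{\min\theta>-1\}$, with a further zero component for $\zeta$, and collect the other terms in $\mathcal F$. Both maps are locally Lipschitz because $H^1$ is an algebra. The operator $\tilde u\mapsto(\rho^2\tilde u_y)_y$ is self-adjoint and negative with domain $H^2\cap H^1_0$, and the other components are found by integration in time. So $\mathcal B(Z)$ has maximal regularity.

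Local solutions therefore exist and are unique. A solution that belongs to $H^1(0,T;Y_0)\cap L^2(0,T;Y_2)$ and has bounded $\rho$ has a limit at $T$ in the open set, so it extends past $T$.

Let $\mathcal A:Y_2\to Y_0$ be the linearization of the closed loop at the equilibrium, and define

$$\varphi^*=-\sup\{\operatorname{Re}s:\ s\in\operatorname{spec}\mathcal A\}.$$

Solving the resolvent equation of $\mathcal B(0)$ first for $u$ and then for $\theta$ shows that $\mathcal B(0)$ generates an analytic semigroup. So does $\mathcal A$, because $\mathcal A-\mathcal B(0)$ is bounded on $Y_0$. Consequently (see [12]), $-\varphi^*$ is the growth bound of $e^{t\mathcal A}$, and the supremum is attained.

**Lemma 4:** *Let $Z_0\in Y_1$ and $T>0$. For small $|\epsilon|$, the solution $Z^\epsilon$ with initial value $\epsilon Z_0$ exists on $[0,T]$, and $Z^\epsilon(T)/\epsilon\to e^{T\mathcal A}Z_0$ in $Y_1$ as $\epsilon\to0$. Moreover, the controller has every rate in $(0,\varphi^*)$ and no rate greater than $\varphi^*$.*

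**Proof:** Fix a real $\beta<\varphi^*$. Maximal regularity of $\mathcal A+\beta$ gives, with $C$ independent of $T$,

$$\sup_{t\le T}e^{\beta t}\|Z(t)\|_{Y_1}+\|e^{\beta t}Z\|_{L^2(0,T;Y_2)}\le C\|Z(0)\|_{Y_1}+C\|e^{\beta t}(\dot Z-\mathcal AZ)\|_{L^2(0,T;Y_0)}. \tag{6.8}$$

For a closed-loop solution, $\dot Z-\mathcal AZ$ consists of $\mu((\rho^2-1)u_y)_y+(\rho^3-1)\theta_y$ and the Taylor remainders of the controller. Its $Y_0$ norm is $o(1)\|Z\|_{Y_2}$ as $\|Z\|_{Y_0}\to0$. So the last term of (6.8) can be absorbed as long as $Z$ is small in $Y_1$.

A continuity argument now shows that $Z^\epsilon$ exists on $[0,T]$, with the left side of (6.8) of order $|\epsilon|$. Applying (6.8) to $Z^\epsilon-\epsilon e^{t\mathcal A}Z_0$ shows that this difference is $o(|\epsilon|)$. This proves the first claim.

If the controller has the rate $\varphi$, the first claim and (2.10) give $\|e^{t\mathcal A}Z_0\|_{Y_0}\le Ce^{-\varphi t}\|Z_0\|_{Y_0}$ on the dense subspace $Y_1$. Hence $\varphi\le\varphi^*$.

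Finally, let $\beta\in(0,\varphi^*)$. By (6.8), solutions that start small in $Y_1$ satisfy $\|Z(t)\|_{Y_1}\le Ce^{-\beta t}\|Z(0)\|_{Y_1}$. While $N$ is small, (2.9) gives $|f|+|\dot\zeta|\le C\sqrt N$, so $\dot N\le-\mu D+CN$ by (6.2). For small $N(0)$, it follows that $N(t)+\int_0^tD\,dt'\le CN(0)$ for $t\le1$. If the solution exists beyond time $1$, there is therefore $t_0\le1$ with $\|Z(t_0)\|_{Y_1}^2\le CN(0)$. The $Y_1$ estimate from $t_0$ onwards gives (2.10) with $\varphi=\beta$. ◁

Define

$$d_n(s)=s^2+n^2\pi^2(1+\mu s),\qquad G(s)=\sum_{n\text{ odd}}\frac{8s^2}{d_n(s)},\qquad \chi(s)=s^2+bs+K+\kappa G(s),$$

where $b=0$ for a static law. The roots of $d_n$ are either non-real with real part $-n^2\pi^2\mu/2$, or real and less than $-1/\mu$. So they all lie in $\operatorname{Re}s\le-\varphi_1$, and for $n\ge2$ they lie in $\operatorname{Re}s\le-\varphi_2$.

The partial fraction expansion of $\tanh$ gives $G(s)=2\nu\tanh(\nu/2)$ with $\nu=s/\sqrt{1+\mu s}$. Hence

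$$G(s)=(2+o(1))\sqrt{s/\mu}\quad\text{as }|s|\to\infty,\ \operatorname{Re}s>-1/\mu. \tag{6.9}$$

A termwise computation gives

$$\operatorname{Im}G(s)=\operatorname{Im}s\,\big(2\operatorname{Re}s+\mu|s|^2\big)\sum_{n\text{ odd}}\frac{8n^2\pi^2}{|d_n(s)|^2}. \tag{6.10}$$

**Lemma 5:** *Every controller satisfies $\varphi^*\le\varphi_2$. For a static law and for (3.1), every zero of $\chi$ in $\operatorname{Re}s>-\varphi_2$ is an eigenvalue of $\mathcal A$. If $\kappa\ne0$, this half-plane contains no other point of the spectrum, except possibly $-\gamma$ in the case of (3.1).*

**Proof:** Let $j_n$ and $u_n$ be the coefficients of $\theta_y$ and $u$ in the basis $\sqrt2\sin(n\pi y)$. The linearization of (2.7) reads

$$\dot j_n=-n^2\pi^2u_n,\qquad\dot u_n=j_n-\mu n^2\pi^2u_n+m_nf, \tag{6.11}$$

where $m_n=2\sqrt2/(n\pi)$ for odd $n$ and $m_n=0$ for even $n$. To first order,

$$\Delta=-\sum_n m_nj_n,\qquad \Sigma:=h(t,0)+h(t,1)-2=-\int(2y-1)\theta_y\,dy.$$

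Only even modes contribute to $\Sigma$. The linearized input is $K\xi+bw-\kappa\Delta$, plus a multiple of $\Sigma$ for a static law, or plus $b\tilde w$ for (3.1).

The even modes evolve autonomously, so the roots of $d_n$ with $n$ even belong to the spectrum for every controller. These roots accumulate at $-1/\mu$, and the roots of $d_2$ have mean $-2\pi^2\mu$. Thus $\varphi^*\le\varphi_2$.

Let $\operatorname{Re}s>-\varphi_2$. For $n\ge2$ we have $|d_n(s)|\ge cn^2$, and the resolvent of the $n$-th block of (6.11) is

$$\frac1{d_n(s)}\begin{pmatrix}s+\mu n^2\pi^2&-n^2\pi^2\\1&s\end{pmatrix}.$$

Its first row is bounded and its second row is $O(n^{-2})$. So $s-\mathcal A:Y_2\to Y_0$ is a finite-rank perturbation of an isomorphism, and $s$ belongs to the spectrum only if it is an eigenvalue.

An eigenvector has no even modes. In the case of (3.1), it has $\tilde w=0$ unless $s=-\gamma$. Apart from that exception, it satisfies $w=s\xi$ and

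$$-s^2\xi=f=(K+bs)\xi-\kappa\Delta.$$

If $d_1(s)\ne0$, then (6.11) determines the liquid components from $f$ and gives $\Delta=-G(s)\xi$. So an eigenvector exists exactly when $\chi(s)=0$.

If $d_1(s)=0$, the first block forces $f=0$. Then $\xi$, $w$ and the other modes vanish, and $\kappa j_1=0$. So there is an eigenvector when $\kappa=0$ and none when $\kappa\ne0$. ◁

**Lemma 6:** *Suppose $\alpha:=\pi^2\mu/2<1/\mu$, and put $\omega_1=\sqrt{\pi^2-\alpha^2}>0$. Then, for $s=-\alpha+i\omega$ with $\omega>\omega_1$,*

$$\operatorname{Im}\big(G(s)+\alpha G'(s)\big)\ge0.$$

**Proof:** It suffices to treat each term $g_n=s^2/d_n$ with $n$ odd. Put $\eta=\mu\alpha\in(0,1)$ and $q=1+\mu s=1-\eta+i\mu\omega$. Then $|q|^2=1+\mu^2(\omega^2-\omega_1^2)>1$. Define

$$k=1-|q|^{-2}\in(0,1),\qquad A=2(n^2-1)\eta,\qquad \Omega=q+q^{-1}-2+2n^2\eta=A-k\bar q.$$

We have $g_n=1-2n^2\eta/\Omega$ and $\alpha\,d/ds=\eta\,d/dq$. Therefore

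$$\operatorname{Im}(g_n+\alpha g_n')=2n^2\eta\operatorname{Im}\Big(-\frac1\Omega+\eta\frac{1-q^{-2}}{\Omega^2}\Big)=\frac{2n^2\eta\,\mu\omega}{|\Omega|^4}\,I.$$

To compute $I$, expand

$$(1-q^{-2})\bar\Omega^2=A^2(1-q^{-2})-2Ak(q-q^{-1})+k^2(q^2-1).$$

Taking imaginary parts, we find

$$I=k|\Omega|^2+2\eta\Big[(1-\eta)\big(A^2(1-k)^2+k^2\big)-Ak(2-k)\Big].$$

Since $|\Omega|^2=(A-k)^2+2\eta Ak+k^3/(1-k)$, this equals

$$I=k(A-k)^2+\frac{k^4}{1-k}+2\eta(1-\eta)\big(A(1-k)-k\big)^2-4\eta^2Ak(1-k).$$

In particular,

$$I\ge k\big[(A-k)^2+k^3-4\eta^2A\big].$$

For $n=1$ we have $A=0$, so $I\ge0$. For $n\ge3$ we have $\eta\le A/16$ and $\eta<1$, so $4\eta^2A\le\min(A^2/4,\,A^3/64)$. If $k\le A/2$, then $(A-k)^2\ge A^2/4$. If $k>A/2$, then $k^3\ge A^3/8$. In both cases $I\ge0$. ◁

### *6.3. Proofs of the Theorems*

We begin with Theorem 2, whose first part is used in the proof of Theorem 1. We need the following form of the argument principle.

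**(A)** Let $\Phi$ be holomorphic and zero-free near the half-plane $\operatorname{Re}s\ge s_0$, with $s_0$ real. Suppose that $\Phi$ is real on the real axis and that $\Phi(s)/s^m\to1$ at infinity in the half-plane. Then $\Phi(s_0)>0$, and the continuous argument of $\Phi(s_0+i\omega)$ that starts from $0$ tends to $m\pi/2$ as $\omega\to+\infty$.

**Proof of Theorem 2:** (i) Let $K,\kappa>0$ and $\operatorname{Re}s\ge0$. If $s$ is real, then $\chi(s)>0$. If not, then $\operatorname{Im}\chi(s)/\operatorname{Im}s>0$ by (6.10). Lemma 5 gives $\varphi^*>0$, and Lemma 4 gives a positive rate.

Conversely, suppose that the law has a positive rate. By Lemmas 4 and 5, $\chi$ has no zero in $\operatorname{Re}s\ge0$. By (6.9) and (A), $K=\chi(0)>0$ and the argument of $\chi(i\omega)$ goes from $0$ to $\pi$. So $\operatorname{Im}\chi(i\omega)>0$ for some $\omega>0$, and (6.10) gives $\kappa>0$.

(ii) If $\pi^2\mu/2\ge1/\mu$, then $\varphi_1=\varphi_2$, and Lemmas 4 and 5 apply. Otherwise $\varphi_1=\alpha<\varphi_2$, with $\alpha$ as in Lemma 6.

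Suppose that the law has a rate greater than $\alpha$. Then $K,\kappa>0$ by (i), and $\chi$ has no zero in $\operatorname{Re}s\ge-\alpha$. Its only poles there are the roots $s_1=-\alpha+i\omega_1$ and $\bar s_1$ of $d_1$. The function $\Phi=d_1\chi$ has $\Phi(s_1)=8\kappa s_1^2\ne0$, so it satisfies (A) with $m=4$. Thus the argument $\vartheta(\omega)$ of $\Phi(-\alpha+i\omega)$ goes from $0$ to $2\pi$.

On the line $s=-\alpha+i\omega$ we have

$$d_1=\omega_1^2-\omega^2,\qquad \operatorname{Im}s^2=-2\alpha\omega,\qquad 2\operatorname{Re}s+\mu|s|^2=\mu(\omega^2-\omega_1^2).$$

By (6.10) and the value of $\Phi(s_1)$, we get $\operatorname{Im}\Phi<0$ for $0<\omega\le\omega_1$. So $\vartheta(\omega_1)<0$. Hence there are $\omega_3>\omega_2>\omega_1$ with $\vartheta(\omega_2)=0$, $\vartheta(\omega_3)=\pi$ and $0\le\vartheta\le\pi$ in between. Since $d_1<0$ on $[\omega_2,\omega_3]$, we obtain

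$$\chi(-\alpha+i\omega_2)<0<\chi(-\alpha+i\omega_3),\qquad\operatorname{Im}\chi\le0\ \text{ on }[\omega_2,\omega_3]. \tag{6.12}$$

On the same interval, Lemma 6 gives

$$\alpha\frac d{d\omega}\operatorname{Re}\chi=-2\alpha\omega-\kappa\alpha\operatorname{Im}G'\le-2\alpha\omega+\kappa\operatorname{Im}G=\operatorname{Im}\chi\le0.$$

So $\operatorname{Re}\chi$ does not increase there, which contradicts (6.12).

(iii) Consider the linearized solution with initial value $Z_0=(1,0,0,0)$, and call its position $\xi_L$. It decays exponentially, so we may integrate its equations over $t\in(0,+\infty)$.

From $\dot w=-f$ we get $\int_0^\infty f\,dt=0$. Then (6.11) gives $\int_0^\infty u_n\,dt=0$ and $\int_0^\infty j_n\,dt=0$ for every $n$. So $\Delta$ and $\Sigma$ have zero time integral, and the linearized law yields

$$K\int_0^\infty\xi_L\,dt=0.$$

Since $K>0$ and $\xi_L(0)=1$, there is $T$ with $\xi_L(T)<0$. By Lemma 4, the nonlinear solution satisfies $\xi(T)/\xi_0\to\xi_L(T)$ as $\xi_0\to0$. ◁

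**Proof of Theorem 1:** Take $a_0$ from Lemma 3.

(i) Suppose that the maximal solution has a finite existence time $T$. Since $|f|\le a$, Lemma 1 and (2.9) show that $\xi$, $w$, $V$ and $\rho$ are bounded on $[0,T)$. By (6.1),

$$U_t=\Gamma,\qquad u_t-\mu(\rho^2u_y)_y=\Gamma,\qquad\text{where }\Gamma=f+\frac\rho\mu(u-U).$$

The initial value of $U=v+\mu h_x/h$ is bounded. The first equation is a linear ODE in $U$ for almost every $y$, so $U$ is bounded on compact subintervals of $[0,T)$.

Test the second equation with the positive part of $\pm u-\|u(0)\|_\infty-\int_0^t\|\Gamma\|_\infty dt'$. This gives

$$\|u(t)\|_\infty\le\|u(0)\|_\infty+\int_0^t\|\Gamma\|_\infty dt'.$$

The analogous bound holds for $U$. Since $\|\Gamma\|_\infty\le C(1+\|u\|_\infty+\|U\|_\infty)$, Gronwall's inequality bounds $u$ and $U$ on $[0,T)$. So $(\ln h)_x=\rho_y$ is bounded. As $h$ takes the value $1$, it follows that $\rho\ge c>0$.

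Multiplying the equation for $u$ by $-u_{yy}$ now gives

$$\frac d{dt}\|u_y\|_2^2+c\|u_{yy}\|_2^2\le C(1+\|u_y\|_2^2).$$

Hence $Z\in L^2(0,T;Y_2)$, and the equations give $Z\in H^1(0,T;Y_0)$. The solution extends past $T$, a contradiction.

(ii) Let $N(0)\le r$. Constants may now depend on $\mu,a,K,\kappa,r$. Take $T_1$ from Lemma 3. By Lemma 1 and $|f|\le a$, we have $N\le C$ on $[0,T_1]$.

For $t\ge T_1$, Lemma 2 applies, and the functional (3.4) satisfies

$$\dot H\le\kappa(-cQ+f\dot\Delta)-Kwf+f(Kw-\kappa\dot\Delta)=-c\kappa Q. \tag{6.13}$$

Since $H(T_1)\le C$, we get $|e|\le C$. Consequently, $\iota:=\cosh^{-2}(e/a)$ lies in $[c,1]$, we have $|f|\simeq|e|$, and

$$H\simeq D+w^2+f^2\simeq D+w^2+\xi^2\ge cN. \tag{6.14}$$

We next make (6.13) strict. Put $\psi=f-\Delta$. By (6.2) and (6.6),

$$\dot p=f-P-\mu\dot\Delta=\psi+O(\sqrt Q),\qquad\dot\psi=\iota Kw+O(\sqrt Q),$$

and both $p$ and $\dot\Delta$ are $O(\sqrt Q)$. The functional $J=-3p\psi-\psi w+w\Delta$ satisfies $|J|\le CH$ and

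$$\begin{aligned}\dot J&\le-3\psi^2+2\psi f-f^2-\iota Kw^2+C\sqrt Q\,\big(|\psi|+|w|+\sqrt Q\big)\\&\le-c(\psi^2+f^2+w^2)+CQ.\end{aligned}$$

By (6.6), $D\le2f^2+2\psi^2+CQ$. So, for small $\epsilon>0$, we have $H+\epsilon J\simeq H$ and

$$\frac d{dt}(H+\epsilon J)\le-c(Q+\psi^2+f^2+w^2)\le-c(H+\epsilon J).$$

With (6.14), this gives $N(t)\le Ce^{-ct}$ for all solutions with $N(0)\le r$.

It remains to obtain a rate independent of $r$. The linearization of (3.2) does not depend on $a$, and $\varphi^*>0$ by the proof of Theorem 2(i). Fix $\varphi\in(0,\varphi^*)$. By Lemma 4, (2.10) holds when $N(0)\le\delta$, for some $\delta>0$. If $\delta<N(0)\le r$, the solution stays bounded and reaches $\{N\le\delta\}$ within a time that is uniform over these initial states. Hence $N(t)\le Ce^{-2\varphi t}\le(C/\delta)e^{-2\varphi t}N(0)$.

Finally, let $\varphi\in(0,\varphi_1)$, $K=\lambda^2$ and $\kappa=\lambda^{3/2}$. We claim that $\varphi^*>\varphi$ for large $\lambda$. If not, Lemma 5 gives a sequence $\lambda\to\infty$ along which $\chi$ has zeros $s=\lambda\varsigma$ with $\operatorname{Re}s\ge-\varphi$. They satisfy

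$$\varsigma^2+1+\lambda^{-1/2}G(\lambda\varsigma)=0.$$

The function $G$ has no pole in this half-plane, so $|G(s)|\le C(1+|s|^{1/2})$ there by (6.9). It follows that $\varsigma$ is bounded and bounded away from zero. By (6.9), a limit point $\varsigma_0$ satisfies

$$\varsigma_0^2+1+2\sqrt{\varsigma_0/\mu}=0,\qquad\operatorname{Re}\varsigma_0\ge0.$$

If $\varsigma_0$ is real, the left side is positive. Otherwise its imaginary part is nonzero, with the sign of $\operatorname{Im}\varsigma_0$. This contradiction proves the claim.

(iii) By (6.2), $V$ is $C^1$ in time. When $V=r$, (6.4) gives $D\ge\min(1/4,\,r/(1+2\mu^2))$. By (6.2), (6.3) and (4.2), we then have

$$\dot V\le-\mu D+2a\sqrt r<0.$$

So $V\le r<R^*$ at all times, and (2.4) follows from the definition of $R^*$. ◁

**Proof of Theorem 3:** The first assertion follows from Lemmas 4 and 5. For small $\mu$ we have $\varphi_2=2\pi^2\mu=4\varphi_1$ and $\varphi_2<\min(\gamma,\,b/2,\,K/b)$. By the same lemmas, it suffices to show that $\chi$ has no zero in $\operatorname{Re}s>-\varphi_2$.

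Suppose that such zeros $s$ exist along a sequence $\mu\to0$. They are not real, because $G\ge0$ and $s^2+bs+K>0$ on $(-\varphi_2,+\infty)$. Since $2\operatorname{Re}s+b>0$, the equation $\operatorname{Im}\chi(s)=0$ and (6.10) force $2\operatorname{Re}s+\mu|s|^2<0$. Hence $-2\pi^2\mu<\operatorname{Re}s<0$ and $|s|<2\pi$.

On the disc $|s|\le2\pi$, the function $d_1\chi$ converges uniformly to

$$(s^2+\pi^2)\big(s^2+bs+K+2\kappa s\tanh(s/2)\big).$$

This limit must therefore vanish at some point $i\omega$ of the disc. But it equals $\pi^2K$ at $\omega=0$ and $-8\pi^2\kappa$ at $\omega=\pm\pi$. At every other such point its imaginary part is $(\pi^2-\omega^2)b\omega\ne0$. This is a contradiction. ◁

## 7. Concluding Remarks

The viscous liquid-tank system needs no observer for global stabilization or for spill-free transfer, because the wall levels carry enough information about the tank velocity. What a controller state provides is performance: at small viscosity it multiplies the best local decay rate by four, and it permits transfer from rest without overshoot.

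Several questions remain open.

1) The upper bounds on the rate and the overshoot result concern time-invariant $C^1$ laws. Nonsmooth and time-varying laws are not covered.
2) We have optimized the rate $\varphi$ but not the constant $M$. With a small saturation level, the transient can be long.
3) Stabilization with a single wall level is proved only locally.
4) Wall friction and surface tension would require a new version of Lemma 2.

## References

[1] D. Angeli, "Systems with Counterclockwise Input-Output Dynamics", *IEEE Transactions on Automatic Control*, 51, 2006, 1130–1143.

[2] D. Bresch and B. Desjardins, "Existence of Global Weak Solutions for a 2D Viscous Shallow Water Equations and Convergence to the Quasi-Geostrophic Model", *Communications in Mathematical Physics*, 238, 2003, 211–223.

[3] J.-M. Coron, "Local Controllability of a 1-D Tank Containing a Fluid Modeled by the Shallow Water Equations", *ESAIM: Control, Optimisation and Calculus of Variations*, 8, 2002, 513–554.

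[4] L. de Simon, "Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine", *Rendiconti del Seminario Matematico della Università di Padova*, 34, 1964, 205–223.

[5] F. Dubois, N. Petit and P. Rouchon, "Motion Planning and Nonlinear Simulations for a Tank Containing a Fluid", *Proceedings of the European Control Conference*, 1999.

[6] B. Haspot, "Existence of Global Strong Solution for the Compressible Navier–Stokes Equations with Degenerate Viscosity Coefficients in 1D", *Mathematische Nachrichten*, 291, 2018, 2188–2203.

[7] I. Karafyllis and M. Krstic, "Spill-Free Transfer and Stabilization of Viscous Liquid", *IEEE Transactions on Automatic Control*, 67, 2022, 4585–4597.

[8] I. Karafyllis and M. Krstic, "Stabilization and Spill-Free Transfer of Viscous Liquid in a Tank", arXiv:2306.11543.

[9] I. Karafyllis, F. Vokos and M. Krstic, "Feedback Stabilization of Tank-Liquid System with Robustness to Wall Friction", *ESAIM: Control, Optimisation and Calculus of Variations*, 28, 2022, 81.

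[10] I. Karafyllis, F. Vokos and M. Krstic, "Output-Feedback Control of Viscous Liquid-Tank System and its Numerical Approximation", arXiv:2201.13272.

[11] I. Karafyllis, F. Vokos and M. Krstic, "A Complete Inverse Optimality Study for a Tank-Liquid System", arXiv:2405.16535.

[12] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.

[13] M. Köhne, J. Prüss and M. Wilke, "On Quasilinear Parabolic Evolution Equations in Weighted $L_p$-Spaces", *Journal of Evolution Equations*, 10, 2010, 443–463; arXiv:0909.1480.

[14] A. Lanzon and I. R. Petersen, "Stability Robustness of a Feedback Interconnection of Systems with Negative Imaginary Frequency Response", *IEEE Transactions on Automatic Control*, 53, 2008, 1042–1046.

[15] M. A. Mabrok, A. G. Kallapur, I. R. Petersen and A. Lanzon, "Generalizing Negative Imaginary Systems Theory to Include Free Body Dynamics: Control of Highly Resonant Structures with Free Body Motion", *IEEE Transactions on Automatic Control*, 59, 2014, 2692–2707.

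[16] C. Prieur and J. de Halleux, "Stabilization of a 1-D Tank Containing a Fluid Modeled by the Shallow Water Equations", *Systems & Control Letters*, 52, 2004, 167–178.
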